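# The Best Scale Free Attenuation of Disturbances in Mass Chains, to Within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within a factor of two, the best weighted $\mathscr H_\infty$ bound on the first intermass displacement that one controller can guarantee in mass chains of every length. The masses are identical double integrators with stable additional dynamics, which may include a delay and open right half plane zeros. They are coupled by identical stable rational controllers. The answer is the classical single loop formula with the weight replaced by its modulus, so that for one real zero a geometric mean becomes an arithmetic mean. For a delay $T$, no right half plane zeros and the weight $1/(s+\epsilon)$, we show that the optimum is asymptotic to $4\pi^{-2}T\log(1/\epsilon T)$ as $\epsilon T\to0$, whereas $O(T)$ is achievable when the length is known. We also show that the loopshaping test of Pates and Yamamoto loses at most a factor $2+\pi/2$ in optimal performance.

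## I. Introduction

We ask how well a single controller can attenuate disturbances in the chain

$$x_i=P(s)K(s)\,(d_i-d_{i+1}),\qquad d_i:=x_{i-1}-x_i,\qquad i=1,\dots,N, \tag{1}$$

when $N$ is unknown. Here $d_{N+1}:=0$, and $x_0$ is the position of a movable point. The transfer function $F_N:=d_1/x_0$ depends on $P$ and $K$ only through $h:=1/(PK)$. Given a weight $W$, the best scale free performance is

$$\gamma^\star:=\inf_K\ \sup_{N\in\mathbb N}\|W(s)F_N(s)\|_\infty, \tag{2}$$

where $K$ must stabilise every chain. Our main contribution concerns double integrator plants that are otherwise stable and have no finite imaginary axis zeros. We show that if $\Theta$ is the all pass factor of $P$, and $W$ is stable, rational and strictly proper, then

$$\frac{4}{4+\pi}\,\Lambda\le\gamma^\star\le2\Lambda,\qquad \Lambda=\sup_{\phi\in\mathscr H_2\ominus\Theta\mathscr H_2}\frac{\int|W(j\omega)|\,|\phi(j\omega)|^2d\omega}{\int|\phi(j\omega)|^2d\omega}. \tag{3}$$

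That is, $\Lambda$ is the norm of multiplication by $|W|$, compressed to $\mathscr H_2\ominus\Theta\mathscr H_2$. The classical weighted sensitivity problem, which is the case $N=1$, is solved by compressing $W$ itself [6]–[8].

The model (1) describes buildings with an impedance $Z$ between the storeys ($P=1/ms^2$, $K=s/Z$), and platoons under symmetric bidirectional control. For the vector of all the $d_i$, no bound independent of $N$ is possible [4]. Yamamoto and Smith [2] showed that the individual $d_i$ can nevertheless be uniformly bounded. Pates and Yamamoto [1] then posed the weighted problem behind (2), and gave a sufficient condition for checking a candidate design. This does not say for which weights a design exists.

The closest work on limitations is [3]. It bounds $\sup_N\|F_N\|_\infty$ below in terms of the Laurent coefficients of a given loop $PK$, and proves that each $F_N$ obeys Bode's logarithmic integral. We find that the envelope $\sup_N|F_N|$ obeys a much more restrictive constraint, with no logarithm, and that up to a constant this is the only constraint. Controllers that vary along the chain behave differently [5], and are not considered here.

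We build on the closed form for $F_N$ in [2], and on the conformal map used for gain margin problems [9]. The new step is to show that $1/\sup_N|F_N|$ lies between two affine functions of $\operatorname{Re}\sqrt{1+4PK}$. This turns (2) into a convex problem. The main result is Theorem 1 in Section II, and its consequences are given in Section III.

## Notation

$\mathbb C_+$ and $\overline{\mathbb C}_+$ are the open and closed right half planes, $\hat{\mathbb R}:=\mathbb R\cup\{\infty\}$ and $\hat{\mathbb C}:=\mathbb C\cup\{\infty\}$. $\mathscr H_p$ is the Hardy space on $\mathbb C_+$, and $\mathscr{RH}_\infty$ is the set of real rational functions in $\mathscr H_\infty$. $\mathscr A$ is the set of functions that are analytic in $\mathbb C_+$, continuous on $\overline{\mathbb C}_+$, real on the real axis, and tend to zero at infinity. Square roots are principal, and $1/\infty=0$. Unmarked integrals in $\omega$ are over $\mathbb R$, with transfer functions evaluated at $j\omega$.

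## II. Results

Throughout we assume that

$$P(s)=\frac{\Theta(s)P_0(s)}{s^2},\qquad \Theta(s)=e^{-sT}B(s), \tag{4}$$

where $T\ge0$, $B\in\mathscr{RH}_\infty$ is all pass with $B(0)=1$, and $P_0\in\mathscr{RH}_\infty$ has no zeros in $\overline{\mathbb C}_+$.

The modes of (1) are governed by the eigenvalues $\lambda=4\sin^2\frac{(2k-1)\pi}{4N+2}$, $1\le k\le N$. As $N$ varies these fill a dense subset of $(0,4)$. We call $K\in\mathscr{RH}_\infty$ *admissible* if it stabilises every chain, meaning that $s^2+\lambda\Theta P_0K$ has no zeros in $\overline{\mathbb C}_+$ for any such $\lambda$. In that case every $d_i/x_0$ is in $\mathscr H_\infty$. All infima over $K$ are over admissible controllers.

Let $\mathscr K:=\mathscr H_2\ominus\Theta\mathscr H_2$. For an even continuous function $w:\hat{\mathbb R}\to[0,\infty)$, define

$$\Lambda(w):=\max\Big\{w(\infty),\ \sup\Big\{\int w|\phi|^2d\omega:\ \phi\in\mathscr K,\ \int|\phi|^2d\omega\le1\Big\}\Big\}.$$

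**Theorem 1.** *Let $P$ be as in (4), and let $W\in\mathscr{RH}_\infty$. Then*

$$\frac{4}{4+\pi}\,\Lambda(|W|)\le\gamma^\star\le2\,\Lambda(|W|).$$

*Moreover, for every $\gamma>2\Lambda(|W|)$ there is an admissible $K$ such that $\|Wd_i/x_0\|_\infty\le\gamma$ for all $N$ and all $i\le N$.*

The proof uses three lemmas. The first concerns (1) with $h$ fixed at a value $z\in\hat{\mathbb C}\setminus\{0\}$. Put

$$g(z):=\sup_{N\in\mathbb N}|F_N|,\qquad Q:=\sqrt{1+4/z}=\alpha+j\beta .$$

For finite $z$, write $z=4\sinh^2(\tau/2)$ with $\tau=\sigma+j\theta$ and $\sigma\ge0$, and let $\zeta:=e^{-\tau}$. Then

$$Q=\frac{1+\zeta}{1-\zeta}=\coth\frac\tau2=\frac{\sinh\sigma-j\sin\theta}{\cosh\sigma-\cos\theta},$$

up to a sign that plays no role when $\sigma=0$. Equation (13) of [2] states that

$$F_N=(1-\zeta)\frac{1-\zeta^{2N}}{1+\zeta^{2N+1}}, \tag{5}$$

which extends to $\sigma=0$ by continuity. It rearranges to

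$$\frac2{F_N}=1+Q\coth N\tau=\frac{\cosh (N+\frac12)\tau}{\sinh(\tau/2)\,\sinh N\tau}. \tag{6}$$

**Lemma 1.** *For every $z\in\hat{\mathbb C}\setminus\{0\}$,*

$$\frac\alpha2\le\frac1{g(z)}\le1+\frac\pi4\alpha .$$

*If $\alpha>0$, then in addition $|d_i/x_0|\le2/\alpha$ for all $N$ and all $i\le N$.*

*Proof.* We start with the last claim, which implies the left inequality. Take $x_0=1$, and let $S_\pm:=\sum_{i=1}^N|d_i\pm d_{i+1}|^2$. Summation by parts in (1) gives $\sum|d_i|^2=\bar d_1-S_-/z$. Since also $4\sum|d_i|^2=S_++S_-+2|d_1|^2$,

$$4\bar d_1=2|d_1|^2+S_++Q^2S_- .$$

Multiplying by $\bar Q$ and taking real parts shows that

$$4|Q||d_1|\ge\alpha\big(S_++|Q|^2S_-\big)\ge2\alpha|Q|\sqrt{S_+S_-}.$$

For every $k$ we have

$$|d_k|^2=\operatorname{Re}\sum_{i\ge k}(d_i-d_{i+1})\overline{(d_i+d_{i+1})}\le\sqrt{S_+S_-}.$$

Hence $\alpha\max_k|d_k|^2\le2\max_k|d_k|$, as required.

We now prove the right inequality. If $|Q|\le1$, then $|1/F_1|=|Q^2+3|/4\le1$. If $\theta=0$, letting $N\to\infty$ in (6) gives $2/g\le1+\alpha$. Since

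$$|Q|^2=\frac{\cosh\sigma+\cos\theta}{\cosh\sigma-\cos\theta},$$

up to conjugation the remaining case is $0<\theta<\pi/2$.

Let $t:=\pi/(2\theta)$, and let $N$ be an integer nearest to $t$. This is the length at which the first mode resonates, as in [3]. The function

$$|\tanh(p+jq)|^2=\frac{\cosh2p-\cos2q}{\cosh2p+\cos2q}$$

is nondecreasing in $p\ge0$ and in $|q|$ when $|q|\le\pi/4$. Because $N\le t+\frac12$ and $|N\theta-\pi/2|\le\theta/2$,

$$|\coth N\tau|=|\tanh(N\tau-j\pi/2)|\le|\tanh(t\sigma+\tau/2)|\le\tanh t\sigma+\frac1{|Q|}.$$

The last step uses the addition formula and $\operatorname{Re}(1/Q)\ge0$.

Next, $\sigma/\theta\le\sinh\sigma/\sin\theta=\alpha/|\beta|$. For $y>0$, the expansion $\sinh^{-2}y=\sum_{k\in\mathbb Z}(y+jk\pi)^{-2}$ gives

$$\coth^2y\ge y^{-2}+\tfrac23\ge y^{-2}+\tfrac4{\pi^2}.$$

Therefore

$$\tanh t\sigma\le\tanh\frac{\pi\alpha}{2|\beta|}\le\frac{\pi\alpha}{2|Q|}.$$

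By (6), $2/|F_N|\le2+\pi\alpha/2$. ∎

The next lemma solves the convex problem. It is a variant of the representation of nonnegative truncated Toeplitz operators in [10, Theorem 2.1]. The factorisation step is Dyakonov's (see [10, Proposition 4.1]).

**Lemma 2.** *If $\Lambda(w)<1$, then there is an $R\in\mathscr A$ such that*

$$\operatorname{Re}\big(1+\Theta(j\omega)R(j\omega)\big)>w(\omega)\quad\text{for all }\omega\in\hat{\mathbb R}. \tag{7}$$

*Proof.* We may drop the requirement that $R$ be real on the real axis, since averaging $R(s)$ and $\overline{R(\bar s)}$ restores it.

Suppose that no $R$ exists. Then the affine space of functions $1-w+\operatorname{Re}\Theta R$ misses the open cone of strictly positive functions in $C(\hat{\mathbb R})$. By the Hahn–Banach theorem there is a probability measure $\nu$ on $\hat{\mathbb R}$ such that

$$\int_{\hat{\mathbb R}}(1-w)\,d\nu\le0,\qquad \int_{\mathbb R}\Theta R\,d\nu=0\quad\text{for all }R.$$

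In particular, the measure $\Theta\,d\nu$ on $\mathbb R$ annihilates $1/(j\omega+p)$ for every $p\in\mathbb C_+$. By the F. and M. Riesz theorem [11, Ch. II], such a measure equals $H(j\omega)d\omega$ for some $H\in\mathscr H_1$.

Write $H=I\phi^2$, with $I$ inner and $\phi\in\mathscr H_2$ outer or zero. Then $d\nu=|\phi|^2d\omega$ on $\mathbb R$, and $\Theta\bar\phi=I\phi$. Hence for all $\psi\in\mathscr H_2$,

$$\int\Theta\psi\bar\phi\,d\omega=\int I\psi\phi\,d\omega=0,$$

so $\phi\in\mathscr K$. This gives $\int_{\hat{\mathbb R}} w\,d\nu\le\Lambda(w)<1$, a contradiction. ∎

The third lemma turns $R$ into a controller. From now on, given $K$, we write $Q(s):=\sqrt{1+4P(s)K(s)}$ and $\alpha(\omega):=\operatorname{Re}Q(j\omega)$.

**Lemma 3.** *Let $R\in\mathscr A$, and suppose that $Q_0:=1+\Theta R$ has positive real part on the imaginary axis. For every $\delta>0$ there is an admissible $K$ such that*

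$$\alpha(\omega)\ge\operatorname{Re}Q_0(j\omega)-\delta\quad(\omega\ne0),\qquad |Q(j\omega)-Q_0(j\omega)|\le\delta\quad(|\omega|\ge\delta).$$

*Proof.* By the minimum principle, $\operatorname{Re}Q_0$ has a positive infimum on $\overline{\mathbb C}_+$. We may assume that $\delta$ is smaller than this.

Let $k$ exceed the relative degree of $P_0$ by two. Polynomials in $1/(s+1)$ without constant term are dense in $\mathscr A$. Multiplying one of them by $(1+\mu s)^{-k}$, with $\mu>0$ small, gives an $R_1\in\mathscr{RH}_\infty$ of relative degree at least $k$ with $\|R_1-R\|_\infty\le\delta/3$. For $\eta>0$, set

$$R_2:=R_1+\frac{\eta}{s(s+1)^k},\qquad Q_1:=1+\Theta R_2 .$$

The function $\Theta/(s(s+1)^k)-1/s$ is bounded on $\overline{\mathbb C}_+$, and $\operatorname{Re}(1/s)\ge0$ there. So for small $\eta$ we have $\operatorname{Re}Q_1\ge\operatorname{Re}Q_0-2\delta/3$ on $\overline{\mathbb C}_+\setminus\{0\}$, and $|Q_1-Q_0|\le2\delta/3$ when $|s|\ge\delta$.

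Now define

$$\Theta_n:=\frac{B(s)}{(1+sT/n)^n},\qquad K:=\frac{s^2R_2\,(2+\Theta_nR_2)}{4P_0}. \tag{8}$$

Then $K\in\mathscr{RH}_\infty$, $K(0)=\eta^2/(4P_0(0))\neq0$, and

$$1+4PK=Q_1^2+\Theta R_2^2\,(\Theta_n-\Theta).$$

On $\overline{\mathbb C}_+$ we have $|e^{-s}-1/(1+s)|\le|s|^2/2$, and therefore $|\Theta_n-\Theta|\le T^2|s|^2/(2n)$. Since $sR_2$ is bounded, $1+4PK=Q_1^2+O(1/n)$ uniformly.

As $\operatorname{Re}Q_1\ge\delta/3$, it follows that for large $n$ we have $|Q-Q_1|<\delta/3$ on $\overline{\mathbb C}_+\setminus\{0\}$. This gives both estimates. It also gives $\operatorname{Re}Q>0$, so $PK\notin(-\infty,-1/4]$ there, and $K$ is admissible. ∎

*Proof of Theorem 1.* There are two stages. We first derive an integral constraint that every admissible controller obeys, and then construct a controller.

*Stage 1.* Let $K$ be admissible. The function $PK$ is an open map on $\mathbb C_+$ that omits a dense subset of $(-\infty,-1/4]$, so it omits the whole interval. Hence $Q$ is analytic with $\operatorname{Re}Q>0$ in $\mathbb C_+$, and

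$$\zeta=\frac{Q-1}{Q+1}=\Theta\,\frac{4P_0K}{s^2(Q+1)^2}$$

satisfies $|\zeta|<1$ there. The quotient $\zeta/\Theta$ is bounded away from the origin by this formula, and near the origin because $\Theta(0)=1$. Thus $\zeta\in\Theta\mathscr H_\infty$.

For $0<r<1$, the function $Q_r:=(1+r\zeta)/(1-r\zeta)$ therefore lies in $1+\Theta\mathscr H_\infty$, and it has positive real part. If $\phi\in\mathscr K$, then $(Q_r-1)\phi$ is orthogonal to $\phi$, so

$$\int\operatorname{Re}Q_r\,|\phi|^2d\omega=\int|\phi|^2d\omega.$$

Letting $r\to1$, Fatou's lemma gives

$$\int\alpha\,|\phi|^2d\omega\le\int|\phi|^2d\omega\qquad\text{for all }\phi\in\mathscr K. \tag{9}$$

If $\sup_N\|WF_N\|_\infty\le\gamma$, then Lemma 1 shows that

$$|W(j\omega)|\le\gamma\Big(1+\frac\pi4\alpha(\omega)\Big)\qquad(\omega\neq0). \tag{10}$$

Combining (9), (10) and $\alpha(\infty)=1$ gives $\Lambda(|W|)\le(1+\pi/4)\gamma$. This is the lower bound.

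*Stage 2.* Let $\gamma>2\Lambda(|W|)$, and put $w:=2|W|/\gamma$. Lemma 2 provides an $R$ satisfying (7), with a uniform margin because $\hat{\mathbb R}$ is compact. Lemma 3 then provides an admissible $K$ with $\alpha>w$ for all $\omega\ne0$. By Lemma 1, $|Wd_i/x_0|\le2|W|/\alpha\le\gamma$ on the imaginary axis, for all $N$ and $i$. ∎

Stage 2 is also a design method. The constraint (7) is affine in $R$ and does not involve $N$, and (8) converts any solution into a controller.

## III. Discussion

### A. What does Theorem 1 say about the waterbed effect?

Lemma 1 and (9) immediately give the following.

**Corollary 1.** *For $P$ as in (4), every admissible $K$ satisfies*

$$\int\frac{|\phi(j\omega)|^2}{\sup_N|F_N(j\omega)|}\,d\omega\le\Big(1+\frac\pi4\Big)\int|\phi(j\omega)|^2d\omega\qquad\text{for all }\phi\in\mathscr K.$$

Suppose that $\Theta=(z_0-s)/(z_0+s)$ with $z_0>0$, so that $\mathscr K$ is spanned by $1/(s+z_0)$. Let

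$$d\mu:=\frac{z_0\,d\omega}{\pi(z_0^2+\omega^2)}.$$

For a strictly proper minimum phase weight, the classical single loop optimum [7] and the quantity in Theorem 1 are respectively

$$|W(z_0)|=\exp\int\log|W|\,d\mu\qquad\text{and}\qquad\Lambda(|W|)=\int|W|\,d\mu .$$

Asking for a scale free design thus replaces a geometric mean by an arithmetic one. For $W=(s+\epsilon)^{-2}$ these equal $1/(z_0+\epsilon)^2$ and $1/(\epsilon(z_0+\epsilon))$, so their ratio is unbounded.

Now suppose that we require $|F_N(j\omega)|\le a<1$ for all $|\omega|\le\omega_b$. In a single loop with sensitivity peak $M$, the Poisson integral [12] requires

$$\frac2\pi\arctan\frac{\omega_b}{z_0}\le\frac{\log M}{\log(M/a)}.$$

If the requirement is imposed for every $N$, Corollary 1 gives

$$\frac2\pi\arctan\frac{\omega_b}{z_0}\le\Big(1+\frac\pi4\Big)a.$$

The available bandwidth shrinks in proportion to $a$, and accepting a larger peak at other frequencies does not relax this bound.

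### B. What is the cost of not knowing the length of the chain?

Consider the weight $W_\epsilon:=1/(s+\epsilon)$. For small $\epsilon$, $W_\epsilon F_N$ approximates the transfer function from the velocity of the movable point to the first intermass displacement. Here we can find the exact leading term of $\gamma^\star$, and show that its growth is caused by not knowing $N$.

**Theorem 2.** *Let $P$ be as in (4) with $\Theta=e^{-sT}$ and $T>0$, and let $W=W_\epsilon$ with $0<\epsilon T<1$.*

1. *As $\epsilon T\to0$,*
$$\gamma^\star=\Big(\frac4{\pi^2}+o(1)\Big)\,T\log\frac1{\epsilon T}.$$
2. *There is an absolute constant $C_0$ such that $\sup_N\inf_K\|W_\epsilon F_N\|_\infty\le C_0T$.*

We need a refinement of Lemma 1, which also shows that the constant $\pi/4$ there cannot be reduced.

**Lemma 4.** *For every $\kappa\in(0,1)$ there is an $M$ with the following property. In the setting of Lemma 1, if $0<u\le\alpha$ and $|Q|\ge M(1+u)$, then*

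$$\frac1{g(z)}\ge(1-\kappa)^2\,\frac\pi4\,u.$$

*Proof.* If $\alpha\ge2u$, this follows from Lemma 1. Otherwise, as $M\to\infty$, both $\tau$ and $\alpha/|Q|$ tend to zero uniformly. Taking $\theta>0$ and $t=\pi/(2\theta)$ as before,

$$t\sigma=\Big(\frac\pi2+o(1)\Big)\frac{\alpha}{|Q|},\qquad\frac1{|\sinh(\tau/2)|}=(1+o(1))|Q|.$$

Put $n:=N+\frac12$. By (6) and the bound $|\sinh N\tau|\le\cosh n\sigma$,

$$\frac2{|F_N|}\ge(1+o(1))\,|Q|\,\frac{\sqrt{\sinh^2n\sigma+\cos^2n\theta}}{\cosh n\sigma}.$$

If $n\ge(1-\kappa)t$, the right hand side is at least

$$(1+o(1))\,|Q|\tanh\big((1-\kappa)t\sigma\big)=(1-\kappa+o(1))\,\frac\pi2\alpha.$$

If $n<(1-\kappa)t$, it is at least $(\sin(\kappa\pi/2)+o(1))|Q|$, which exceeds $2u$ for large $M$. ∎

*Proof of Theorem 2.* Rescale time so that $T=1$, and write $\ell:=\log(1/\epsilon)$. The proof has four stages.

*Stage 1: the lower bound.* The function $\phi=(1-e^{-s})/s$ lies in $\mathscr K$. It satisfies $1-\omega^2\le|\phi|^2\le1$ and $\int|\phi|^2d\omega=2\pi$. Fix $\delta\in(0,1)$, multiply (10) by $|\phi|^2$, and integrate over $|\omega|\le\delta$. By (9),

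$$2(1-\delta^2)\log(\delta/\epsilon)\le\gamma\,(2\delta+\pi^2/2). \tag{11}$$

Letting $\epsilon\to0$ and then $\delta\to0$ gives $\liminf\gamma^\star/\ell\ge4/\pi^2$.

*Stage 2: a family of controllers.* Fix $\kappa\in(0,1)$, let $b:=2/(1+\kappa)$, and define

$$\xi(s):=\frac{e^{-s}}{1+\kappa s},\qquad q(s):=\frac{1+\xi(s)}{1-\xi(s)}=:\frac bs+q_0(s).$$

The function $q_0$ is analytic on $\overline{\mathbb C}_+$ and tends to $1$ at infinity. On the imaginary axis

$$\operatorname{Re}q_0=\frac{1-|\xi|^2}{|1-\xi|^2}>0,$$

with the value $\kappa^2/(1+\kappa)^2$ at the origin. Hence $\operatorname{Re}q_0\ge2c$ and $|q_0|\le C-1$ on $\overline{\mathbb C}_+$, for positive constants $c$ and $C$ that depend only on $\kappa$.

Let $\rho$ be a probability measure with compact support in $(0,1]$, having an atom of mass $\rho_\epsilon$ at $\epsilon$. Then

$$Q_0(s):=\int q(s+p)\,d\rho(p)$$

has the form $1+e^{-s}R$ with $R\in\mathscr A$. Lemma 3, with $\delta=\min\{c,\epsilon\}$, gives an admissible $K$ such that

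$$\alpha(\omega)\ge c+b\int\frac{p\,d\rho(p)}{p^2+\omega^2}\qquad(\omega\neq0), \tag{12}$$

$$b\rho_\epsilon|W_\epsilon(j\omega)|-C\le|Q(j\omega)|\le C+\frac b{|\omega|}\qquad(|\omega|\ge\epsilon). \tag{13}$$

The left inequality in (13) holds because, for fixed $\omega$, all the numbers $1/(j\omega+p)$ lie in one quadrant.

For $|\omega|\le\epsilon$, (12) gives $\alpha\ge b\rho_\epsilon/(2\epsilon)$. By Lemma 1, $\sup_N|W_\epsilon F_N|\le4/(b\rho_\epsilon)$ at these frequencies. In both of the following stages $\rho_\epsilon$ is bounded below, so it remains to consider $|\omega|\ge\epsilon$.

*Stage 3: the upper bound in part 1.* Let $\rho$ have mass $\kappa$ at $\epsilon$, and density $(1-\kappa)/(p\ell)$ on $[\epsilon,1]$. We have

$$\int_\epsilon^1\frac{dp}{p^2+\omega^2}\ge\frac\pi{2|\omega|}-\frac\epsilon{\omega^2}-1,\qquad\frac{\kappa\epsilon}{\epsilon^2+\omega^2}\ge\frac{\kappa\epsilon}{2\omega^2}.$$

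So for large $\ell$, (12) gives

$$\alpha\ge\frac c2+u,\qquad u:=\frac{(1-\kappa)\pi b}{2\ell}\,|W_\epsilon(j\omega)|.$$

If $u\le c/2$, then $\alpha\ge2u$, and $1/g\ge u$ by Lemma 1. If $u>c/2$, then (13) gives $|Q|\ge2\kappa\ell u/\pi-C$. This exceeds $M(1+u)$ for large $\ell$, and Lemma 4 applies. In either case

$$\sup_N|W_\epsilon F_N|\le\frac{4(1+\kappa)}{\pi^2(1-\kappa)^3}\,\ell .$$

Since $\kappa$ is arbitrary, part 1 follows.

*Stage 4: part 2.* Fix $N$, take $\kappa=1/2$, and let $\rho$ have mass $1/2$ at each of $\epsilon$ and $1/N$. The constants $c_1,c_2,\dots$ below are positive and absolute.

Since $|1+Q|\ge\max\{1,|Q|\}$, (13) gives

$$|W_\epsilon(1-\zeta)|=\frac{2|W_\epsilon|}{|1+Q|}\le c_1.$$

By (5), it is enough to bound $|1+\zeta^{2N+1}|$ below.

If $|1+Q|\ge6N$, then $|1-\zeta^{2N+1}|\le3N|1-\zeta|\le1$, and so $|1+\zeta^{2N+1}|\ge1$.

Suppose instead that $|1+Q|<6N$. When $|\omega|\le1/N$, (12) gives $\alpha\ge bN/4$. When $|\omega|>1/N$, (12) and (13) give

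$$\alpha\ge\frac{c_2(1+\omega^{-2})}{N},\qquad|1+Q|^2\le c_3(1+\omega^{-2}).$$

In both ranges

$$1-|\zeta|^2=\frac{4\alpha}{|1+Q|^2}\ge\frac{c_4}N .$$

Therefore $|1+\zeta^{2N+1}|\ge1-e^{-c_4}$, which completes the proof. ∎

### C. How conservative is the loopshaping test?

The method of [1] uses the function

$$f(z):=\min\Big\{a>0:\ z=\frac{-a^2\omega^2}{-(1-a)\omega^2+2j\omega+1}\ \text{ for some }\omega\in\hat{\mathbb R}\Big\},$$

which is an upper bound on $g(z)$. We set $f(z)=\infty$ if there is no such $a$. The best performance that the method can certify is

$$\gamma_f:=\inf_K\ \sup_{\omega\neq0}|W(j\omega)|\,f(h(j\omega)).$$

The conservatism of $f$ was examined numerically in [1]. We can now bound its effect on the optimal design.

**Corollary 2.** *Under the assumptions of Theorem 1, $\gamma_f\le(2+\pi/2)\gamma^\star$. In the setting of Theorem 2, $\liminf\gamma_f/\gamma^\star\ge\pi/2$ as $\epsilon T\to0$.*

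*Proof.* With $p=2/a$, the constraint defining $f$ says that $Q^2=(p+jy)^2-2p+1$ for some $y\in\mathbb R$. Eliminating $y$ shows that $2/f$ is the largest positive root of

$$\psi(p):=(p-1)^2-\alpha^2+\beta^2\Big(1-\frac{\alpha^2}{p^2}\Big).$$

Now $\psi(p)>0$ for $p>1+\alpha$, and $\psi(\alpha)=1-2\alpha$. Hence

$$2/f\le1+\alpha,\qquad\text{and}\qquad2/f\ge\alpha\ \text{ whenever }\alpha\ge1/2. \tag{14}$$

Let $\gamma>\gamma^\star$, and put $w_1:=\max\{|W|,\gamma\}$. For a controller achieving $\gamma$, (10) also holds with $w_1$ in place of $|W|$. By (9), $\Lambda(w_1)\le(1+\pi/4)\gamma$.

Choose $\gamma'$ with $(1+\pi/4)\gamma<\gamma'<2\gamma$. Lemmas 2 and 3 give an admissible $K$ with $\alpha>w_1/\gamma'>1/2$. By (14), $|W|f\le2\gamma'$. Letting $\gamma'$ decrease to $(1+\pi/4)\gamma$, and $\gamma$ to $\gamma^\star$, proves the first claim.

For the second, (14) shows that any certified level $\gamma$ satisfies $|W_\epsilon|\le\gamma(1+\alpha)/2$. Using this in place of (10) changes the right hand side of (11) to $\gamma(\delta+\pi)$. So with $T=1$ we have $\liminf\gamma_f/\ell\ge2/\pi$, and the claim follows from Theorem 2. ∎

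No such bound holds pointwise. If $z=-2+jy$ with $y\ne0$, then $\zeta$ is imaginary, and (5) gives $g(z)\le2\sqrt2$. However, as $y\to0$ we have $\alpha\to0$ and $|\beta|\to1$. The positive roots of $\psi$ then tend to zero, so $f(z)\to\infty$.

## IV. Conclusion

For chains of identical plants of the form (4) with identical stable rational controllers, the optimal weighted scale free performance has been determined to within a factor of two. It is governed by the modulus of the weight in the way that single loop performance is governed by the weight itself. For a delayed plant and a velocity weight, the leading term of the optimum was found exactly, and it exceeds the optimum for a known length by an unbounded factor. We have not determined $\gamma^\star$ exactly for general weights, nor the best constants in Theorem 1.
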